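\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\ST}{\mathcal{S}_T}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\rm T}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\povr}{\overset{p}{\longrightarrow}}
\newcommand{\dovr}{\overset{d}{\longrightarrow}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\title{A short proof of asymptotic normality\\ for survival analysis under label shift}
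\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a source population $\calP$, in which a covariate $\Z$ and a right-censored response $T$ are recorded, and a target population $\calQ$, in which only $\Z$ is recorded. The law of $\Z$ given $T$ is common to both. Zong, Ma and Van Keilegom estimate a parametric model for $T$ given $\Z$ in $\calQ$ from a likelihood that contains a Kaplan--Meier estimator and an empirical distribution. Their main theorem states that the estimator is asymptotically normal, whatever the relative size of the two samples. We give a short proof, with the same rate and covariance matrix. It uses no entropy bounds, Donsker classes, U-statistics or uniform expansions of Kaplan--Meier integrals. Its main ingredient is an $L_2$ bound obtained by conditioning on one censored observation. Two moment bounds among the original conditions cannot be satisfied, and we do not use them. We state explicitly the second-order regularity that the original argument leaves unspecified, and show that it cannot simply be omitted.
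\end{abstract}

\section{Introduction}

A survival model is often needed for a population in which no event times have been recorded, while censored event times are available from a related population. Under label shift, the two populations may have different laws of the event time $T$, but they share the law of the covariate $\Z$ given $T$. \cite{zmv}, henceforth ZMV, showed how this assumption can be used to fit a parametric model in the target population. Their likelihood involves two unknown distributions, that of $T$ in the source and that of $\Z$ in the target. They replace the first by the Kaplan--Meier estimator and the second by the empirical distribution.

The resulting score is hard to analyze because the two estimators are nested. Each censored observation contributes a ratio of Kaplan--Meier integrals, whose integrands depend on that observation and on the entire target sample. ZMV expand these integrals uniformly over classes of integrands indexed by empirical distributions. This requires an extension of a uniform representation theorem, entropy bounds for convex hulls and products of function classes, and projections of U-statistics.

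We replace these steps by three observations. First, the density $f$ of a source observation is taken with respect to a finite measure. Hence $1/f$ is integrable and can serve as a dominating function, even though $f$ is not bounded away from zero. Second, given one censored observation and the target sample, the integrand belonging to that observation is a fixed function, so a martingale variance bound applies to it. Third, the score only involves an average of these integrals over the observations. By linearity and the variance bound, it suffices to study this average for integrands of product form, and there the law of large numbers is enough.

The hypotheses need some care. Two moment bounds of ZMV can never hold, so their theorem, read literally, is vacuous. We make no use of this, and simply drop the two bounds. We prove consistency under a part of the remaining conditions. For asymptotic normality we also specify the second-order regularity to which ZMV appeal without stating it. Section~3 gives the exact comparison.

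Section~2 reviews earlier work and identifies the ideas that we borrow. Section~3 describes the estimator and states the results, and Section~4 contains a short discussion. The complete proof is in Appendices~A--C. Appendix~D, which the proof does not use, matches our conditions and formulas with those of ZMV.

\section{Literature Review}

For a fixed integrand, the strong law for Kaplan--Meier integrals is due to \cite{sw} and the central limit theorem to \cite{stute}. \cite{akritas} derived the latter from the martingale methods of \cite{gill} and a variance identity of \cite{rw} and \cite{ej}. Formulas \eqref{eq:ej} and \eqref{eq:mart} and Lemma~\ref{lm:km}(a) below come from this line of work, and we include their short proofs. The weighted form of the Kaplan--Meier estimator that we use is discussed by \cite{sd}.

For varying integrands, \cite{sgv} obtained a representation that is uniform over VC-subgraph classes. This is the starting point of ZMV, and the revised version of their paper describes the same strategy. \cite{jyz} extended the method to semiparametric competing risks models, with asymptotic normality for sample sizes of the same order. They expand the score by following Lemma~3.3 of ZMV, using a uniform remainder bound for the Aalen--Johansen estimator. We know of no other proof. Close in spirit to our Lemma~\ref{lm:km} is the work of \cite{fr}, who treat double Kaplan--Meier integrals by martingale methods under moment conditions alone.

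The remaining ingredients are classical. The one-sided consistency argument follows \cite{wald}. The bound on the derivative of a nonnegative function in \eqref{eq:taylor} is the inequality of \cite{glaeser}. The last step, which completes a square in the local likelihood, is modelled on \citet[Theorem~5.23]{vdv}.

\section{Methodology}

From $\calP$ we observe $n_1$ independent copies $V_i$ of $V\equiv(X,\Z,\Delta)$, where $X\equiv\min(T,C)$, $\Delta\equiv I(T\le C)$ and $C$ is a censoring time. From $\calQ$ we observe an independent sample of $n_2$ covariates, with law $Q$ and empirical law $\wh Q$. Limits are taken along a sequence with $n_0\equiv\min(n_1,n_2)\to\infty$ and $n_1/(n_1+n_2)\to\pi\in[0,1]$.

Let $F$ and $G$ be the distribution functions of $T$ and $C$ in $\calP$, and let $\wh F$ and $\wh G$ be their Kaplan--Meier estimators. Let $\ST\subset[0,\infty)$ be the support of $F$ and $\tau$ its right endpoint. Put $S\equiv1-F$, $S_-(t)\equiv S(t-)$, $d\Lambda\equiv dF/S_-$ and $S_C(t)\equiv\pr(C\ge t)$. We write $E_p$ and $E_q$ for expectations in the two populations, $\Pn$ for the average over the source sample, and $\|\cdot\|$ for the norm of $L_2(F)$. A dot denotes a derivative in the parameter $\bt\in\Theta\subset\mathbb R^d$. An omitted subscript $\bt$ stands for the true value $\bt_0$, and $K$ is a finite constant that may change from line to line.

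Let $q_{T\mid\Z}(t,\z;\bt)$ be the model for the conditional density in $\calQ$, and define
\[
r_\bt(t,\z)\equiv\frac{q_{T\mid\Z}(t,\z;\bt)}{\int q_{T\mid\Z}(t,\z';\bt)\,dQ(\z')},\qquad
u_\bt(t)\equiv\int r_\bt(t,\z)\,d\wh Q(\z),\qquad w_\bt\equiv\frac1{u_\bt}.
\]
Then $\int r_\bt(t,\z)dQ(\z)=1$. Label shift says that in $\calP$ the law of $\Z$ given $T=t$ is $r(t,\z)dQ(\z)$. Replacing $Q$ by $\wh Q$ turns $r_\bt$ into $w_\bt r_\bt$. For $v=(x,\z,\delta)$, let
\begin{align*}
f_\bt(v)&\equiv\delta\,r_\bt(x,\z)+(1-\delta)\int_{t>x}r_\bt(t,\z)\,dF(t),\\
\wh f_\bt(v)&\equiv\delta\,w_\bt(x)r_\bt(x,\z)+(1-\delta)\int_{t>x}w_\bt(t)r_\bt(t,\z)\,d\wh F(t).
\end{align*}
The estimator $\wh\bt$ of ZMV is a maximizer over $\Theta$ of $\ell_n(\bt)\equiv\Pn\log\wh f_\bt$. The true and approximate scores at $\bt_0$ are $\psi\equiv\dot f/f$ and $\wh\psi\equiv\dot{\wh f}/\wh f$. We also put $\Psi_n\equiv\Pn\wh\psi$ and $L(\bt)\equiv E_p\log f_\bt(V)$.

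Let $\nu$ be the measure equal to $S_C(x)dF(x)dQ(\z)$ on $\{\delta=1\}$ and to $dG(x)dQ(\z)$ on $\{\delta=0\}$. Under independent censoring, every $f_\bt$ is a probability density with respect to $\nu$, and $f$ is the density of $V$. Therefore
\begin{equation}\label{eq:free}
E_p\{g(\Z)/f(V)\}\le\int g\,d\nu\le2E_q\,g(\Z)\qquad\text{for every }g\ge0.
\end{equation}
We work under the following conditions.

\begin{enumerate}[label=C\arabic*]
\item The sets $\Theta$ and $\ST$ are compact, $C$ is independent of $(T,\Z)$, $F$ and $G$ have no common jumps, and $S_C(\tau)>0$.
\item For each $\z$ in the support of $Q$, $r_\bt(t,\z)$ is continuous in $(t,\bt)\in\ST\times\Theta$ and bounded by $b(\z)$, where $E_q\,b^2(\Z)<\infty$. If $r_\bt=r$ almost everywhere for $F\times Q$, then $\bt=\bt_0$.
\item On a closed ball $\Theta_0\subset\Theta$ centered at $\bt_0$, the functions $r_\bt$, $\dot r_\bt$ and $\ddot r_\bt$ are uniformly bounded, and continuous in $(t,\bt)$.
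\item $E_p\{(1-\Delta)/\inf_{\bt\in\Theta_0}f_\bt(V)\}<\infty$.
\item $L$ is twice differentiable at $\bt_0$, with nonsingular second derivative $-J\equiv E_p\dot\psi$.
\end{enumerate}

\begin{Theorem}[Consistency]\label{th:cons}
Under Conditions C1 and C2, $\wh\bt\povr\bt_0$.
\end{Theorem}

For a censored observation, $f$ tends to zero as $x$ approaches $\tau$. Our first lemma shows that $\wh f$ is nevertheless accurate in relative terms at all data points.

\begin{Lemma}\label{lm:ratio}
Under Conditions C1 and C2, $\wh f(V_i)=\{1+o_p(1)\}f(V_i)$ uniformly in $i\le n_1$. Under C1--C4, the same holds for $\wh f_{\bt_n}$ and $f_{\bt_n}$ along any nonrandom sequence $\bt_n\in\Theta_0$.
\end{Lemma}

The second lemma takes the place of the uniform expansions. For $\varphi\in L_2(F)$, let $\bar\varphi(t)\equiv E_p\{\varphi(T)\mid T>t\}$ for $t<\tau$, let $\bar\varphi(\tau)\equiv0$, and define
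\[
\xi_n(\varphi)\equiv\sqrt{n_1}\int\varphi\,d(\wh F-F),\qquad
\eta^\varphi(x,\delta)\equiv\delta\,\frac{\varphi(x)-\bar\varphi(x)}{S_C(x)}-\int_{[0,x]}\frac{\varphi-\bar\varphi}{S_C}\,d\Lambda.
\]
We call a measurable function $k(t,v)$ a \emph{kernel} if it vanishes when $\delta=1$ and $E_p\|k(\cdot,V)\|<\infty$. We regard $k$ as a function of $v$ with values in $L_2(F)$. Thus $\xi_n(k)$ is a function of $v$, while $E_pk$ is an element of $L_2(F)$. Vector-valued functions are treated coordinatewise.

\begin{Lemma}\label{lm:km}
Under Condition C1, the following hold for every $\varphi\in L_2(F)$ and every kernel $k$.
\begin{enumerate}[label=(\alph*)]
\item $\xi_n(\varphi)=\sqrt{n_1}\,\Pn\eta^\varphi+o_p(1)$, and $\eta^\varphi(X,\Delta)$ has mean zero and finite variance.
\item $E\{I(A_n)\,\Pn|\xi_n(k)|\}\le K\,E_p\|k\|$. Here the events $A_n$ depend only on the source sample, $\pr(A_n)\to1$, and neither $A_n$ nor $K$ depends on $k$.
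\item $\Pn\xi_n(k)=\xi_n(E_pk)+o_p(1)$.
\end{enumerate}
\end{Lemma}

The effects of estimating $F$ and $Q$ can both be expressed through the single function $\kappa(t)\equiv E_p\{\psi(V)\mid T=t\}$. Let
\begin{equation}\label{eq:infl}
\psi_{p_T}\equiv-\eta^\kappa,\qquad
\psi_{q_\Z}(\z)\equiv\int\{\kappa(t)r(t,\z)-\dot r(t,\z)\}\,dF(t).
\end{equation}

\begin{Lemma}\label{lm:score}
Under Conditions C1--C3, $\psi$, $\psi_{p_T}$ and $\psi_{q_\Z}$ have mean zero and finite variance in their respective populations, and
\[
\Psi_n=\Pn(\psi+\psi_{p_T})+\int\psi_{q_\Z}\,d\wh Q+o_p(n_0^{-1/2}).
\]
\end{Lemma}

\begin{Theorem}[Asymptotic Normality]\label{th:norm}
Under Conditions C1--C5, for every $\pi\in[0,1]$,
\[
\sqrt{n_0}(\wh\bt-\bt_0)\dovr N(\mathbf 0,J^{-1}\Sigma_\psi J^{-1}),
\]
where
\[
\Sigma_\psi\equiv\min\Big(\frac1\pi,\frac1{1-\pi}\Big)\big\{(1-\pi)\var_p(\psi+\psi_{p_T})+\pi\,\var_q(\psi_{q_\Z})\big\}.
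\]
\end{Theorem}

\begin{Remark}
The functions in \eqref{eq:infl} equal the longer expressions with the same names in ZMV; see Appendix~D. Hence this is the conclusion of their Theorem~3.2. All numbering refers to the first version of their paper.
\end{Remark}

ZMV list Conditions A1--A6 and B1--B5. Their main text cites this list up to B3, and their proof also uses B4. The comparison with our conditions has three parts, with details in Appendix~D.

First, A6 requires $\Phi\,(1-G)^{-2}S^{-5}$ and $\Phi^2(1-G)^{-2}S^{-3}$ to be $F$-integrable, where $\Phi$ is an envelope of the functions $I(t>x)r_\bt(t,\z)$. Condition B3 repeats these two bounds for other envelopes. The integrals in A6 are infinite whenever $T$ is not constant. We use no version of the two bounds, so our results do not depend on how they are repaired.

Second, the remaining conditions, with the identifiability that ZMV assume, imply C1, C2 and C4. Here we read their conditions as their proofs do. The denominator $q_T(t;\bt)$ of $r_\bt$, by which A5, A6 and B4 divide, is positive on $\ST\times\Theta$, and the lower bound in A4 applies at every censoring time $x<\tau$. We do not need A3, A5, B1, B3, the entropy assumption in A6, or compact covariate supports.

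Third, the covariance matrix of ZMV contains the second derivative $E_p\dot\psi$, but their list does not mention second derivatives of the model. They refer to unspecified regularity conditions, and pass directly from the limit of $\Psi_n$ to that of $\wh\bt$. Conditions C3 and C5 make this explicit. Condition C3 extends the boundedness in B4 to second order in a ball around $\bt_0$, and C5 is B5 with the derivative taken under the expectation. \emph{This is our only addition to their list.} It is not needed for the score expansion, which is the part they prove in detail: for an interior point $\bt_0$ with $E_p|\psi|^2<\infty$, our proof of Lemma~\ref{lm:score} also works with A2, B2 and B4 in place of C3. For the passage to $\wh\bt$, some addition is unavoidable.

\begin{Example}\label{ex}
Let $T$ have density $2t$ on $[0,1]$ in $\calP$. Let $C$ be uniform on $[2,3]$ and $Q$ uniform on $[-1,1]$. Take a smooth nonzero function $\beta$ supported in $[1,2]$, with $0\le\beta\le1$, and put $c\equiv\frac12\int\beta$. For $0\le t\le1$ and $|\theta|\le1/4$, let
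\[
q_{T\mid Z}(t,z;\theta)\equiv1+(2t-1)\{\theta z+|\theta|\beta(z/\theta)\},
\]
with value $1$ at $\theta=\theta_0=0$. All conditions of ZMV other than the two moment bounds hold, and $\dot\psi$ exists everywhere. If $n_2$ grows fast enough, then $\sqrt{n_0}\,\wh\theta\dovr N(0,9)$, whereas the variance formula gives $9/(1+6c)^2$.
\end{Example}

Our conditions are easy to meet. Suppose that C1 holds, that $Q$ has compact support, and that $q_{T\mid\Z}$ is positive and jointly continuous, with two jointly continuous derivatives in $\bt$ near an interior point $\bt_0$. Then $f_\bt/f$ is bounded above and away from zero, and C2--C5 reduce to identifiability and the nonsingularity of $\var_p(\psi)$.

\section{Discussion}

The nested structure of the approximate score does not call for an expansion that is uniform over integrands. The integrands occur only through an average over the sample, and Lemma~\ref{lm:km} handles such an average under one moment condition. The lemma assumes no smoothness and does not involve label shift. It may therefore be useful for other estimators that complete a censored observation by integrating against $\wh F$. Like ZMV, we assume that $T$ has compact support and that censoring is independent of the covariates. We have not tried to remove these restrictions.

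\appendix

\section{Proofs of Lemma~\ref{lm:ratio} and Theorem~\ref{th:cons}}

We take the two samples to be initial segments of independent infinite sequences, and begin with three facts.

\paragraph{Kaplan--Meier weights.} The strong law of \citet[Theorem~1.1]{sw} states the following. If $F$ and $G$ have no common jumps and $\tau_X$ is the right endpoint of the law of $X$, then for $\varphi\in L_1(F)$, almost surely,
\[
\int\varphi\,d\wh F\to\int_{t<\tau_X}\varphi\,dF+I\{\pr(X=\tau_X)>0\}\,\varphi(\tau_X)F\{\tau_X\}.
\]
Under C1, $\tau_X=\tau$. Apply the law to indicators, for both $\wh F$ and $\wh G$, and use monotonicity. It follows that, almost surely, $\wh F\to F$ and $\wh G\to\min\{G,G(\tau-)\}$ uniformly.

Let $N(t)\equiv\sum_i\Delta_iI(X_i\le t)$, $Y(t)\equiv\sum_iI(X_i\ge t)$ and $W(t)\equiv1/\{1-\wh G(t-)\}$. The product $(1-\wh F)(1-\wh G)$ is the empirical survival function of the $X_i$, and $G(\tau-)<1$. Hence, almost surely, $\wh F(\max_iX_i)=1$ eventually, and
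\begin{equation}\label{eq:W}
d\wh F=\frac{1-\wh F_-}{Y}\,dN=\frac{W}{n_1}\,dN,\qquad \sup_{t\le\tau}|W(t)-1/S_C(t)|\to0.
\end{equation}

\paragraph{Pointwise convergence.} In a separable Banach space, averages of i.i.d.\ elements with integrable norm converge almost surely to their mean \citep{mourier}. We use this law in $L_2(F)$ and in spaces of continuous functions on compact sets. Under C2 it gives $u_\bt(t)\to1$ uniformly on $\ST\times\Theta$. Under C3 we have $\int\dot r_\bt\,dQ=0$ and $\int\ddot r_\bt\,dQ=0$, so $\dot u_\bt$ and $\ddot u_\bt$ tend to zero uniformly on $\ST\times\Theta_0$.

For fixed $\z$, the functions $r_\bt(\cdot,\z)$ are bounded and equicontinuous. They can therefore be uniformly approximated by step functions on a common finite partition, and the same is true of their derivatives in $\bt$. Since $\wh F\to F$ uniformly, almost surely
\begin{equation}\label{eq:point}
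\wh f_\bt(V_1)\to f_\bt(V_1)\ \text{ uniformly on $\Theta$, and under C3 in $C^2(\Theta_0)$.}
\end{equation}

\paragraph{Dominated convergence.} Let $g_n$ be a random function that is invariant under permutations of the source sample, with $g_n(V_1)\povr0$. Suppose that, with probability tending to one, $|g_n(V_i)|\le g(V_i)$ for all $i$, where $g\ge0$ and $E_pg<\infty$. Then
\begin{equation}\label{eq:dct}
\Pn|g_n|=o_p(1),
\end{equation}
because $E\,\Pn\min(|g_n|,g)=E\min\{|g_n(V_1)|,g(V_1)\}\to0$.

\begin{proof}[Proof of Lemma~\ref{lm:ratio}]
For the first claim take $\bt_n=\bt_0$, $m=f$ and $B=b$. For the second take $m=\inf_{\Theta_0}f_\bt$ and $B=K$. In both cases $f_{\bt_n}\ge m$ and $r_{\bt_n}\le B$. Moreover $E_p\{(1-\Delta)B/m\}<\infty$, by \eqref{eq:free} or by C4.

If $\Delta_i=1$, the claim follows from $w_\bt\to1$. If $\Delta_i=0$, then \eqref{eq:W} gives, uniformly in $i$,
\[
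\wh f_{\bt_n}(V_i)=\frac{1+o_p(1)}{n_1-1}\sum_{j\ne i}\frac{\Delta_jI(X_j>X_i)\,r_{\bt_n}(X_j,\Z_i)}{S_C(X_j)}.
\]
Given $V_i$, the summands are i.i.d., lie in $[0,B(\Z_i)/S_C(\tau)]$, and have mean $f_{\bt_n}(V_i)$. Fix $\eps\in(0,1)$ and put $c\equiv\eps^2S_C(\tau)/6$. By Chernoff's inequality, their average has relative error above $\eps$ with conditional probability at most $2\exp\{-cn_1m(V_i)/B(\Z_i)\}$. The probability that this happens for some censored $i$ is thus at most
\[
2E_p\{(1-\Delta)\,n_1\exp(-cn_1m/B)\}.
\]
The integrand tends to zero and is bounded by $(1-\Delta)B/(cm)$, so the expectation tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
We have $E_pb\le E_qb^2$ and $|\log f|\le b+1/f$, so $L(\bt_0)$ is finite. By Lemma~\ref{lm:ratio}, $\ell_n(\bt_0)\povr L(\bt_0)$. By Jensen's inequality and identifiability, $L(\bt)<L(\bt_0)$ for $\bt\ne\bt_0$.

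Let $\Theta_1\subset\Theta$ be compact with $\bt_0\notin\Theta_1$. The continuous functions $L_\eps(\bt)\equiv E_p\log(f_\bt+\eps)$ decrease to $L$ as $\eps\downarrow0$. The increasing open sets $\{L_\eps<L(\bt_0)\}$ therefore cover $\Theta_1$, and $\max_{\Theta_1}L_\eps<L(\bt_0)$ for some $\eps>0$. For this $\eps$,
\[
\sup_{\Theta_1}\ell_n\le\sup_{\Theta_1}\Pn\log(f_\bt+\eps)+\eps^{-1}\Pn\sup_\Theta|\wh f_\bt-f_\bt|=\max_{\Theta_1}L_\eps+o_p(1).
\]
Here the first term converges by the strong law, and the second by \eqref{eq:point} and \eqref{eq:dct} with $g=2b$. Hence $\pr(\wh\bt\in\Theta_1)\to0$.
\end{proof}

\section{Proofs of Lemmas~\ref{lm:km} and~\ref{lm:score}}

\begin{proof}[Proof of Lemma~\ref{lm:km}]
From $d(S\bar\varphi)=-\varphi\,dF$ and the product rule, we have, wherever $S_->0$,
\[
d\bar\varphi=(\bar\varphi-\varphi)\,d\Lambda,\qquad d(S\bar\varphi^2)=\{(\varphi-\bar\varphi)^2S/S_--\varphi^2\}\,dF.
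\]
Integrate the second identity over $[0,t]$, use $S(t)\bar\varphi^2(t)\le\int_{(t,\tau]}\varphi^2dF$, and let $t\uparrow\tau$. Since $S(\tau)=0$, this gives
\begin{equation}\label{eq:ej}
\int(\varphi-\bar\varphi)^2\,\frac{S}{S_-}\,dF\le\|\varphi\|^2.
\end{equation}
The processes $M_i(t)\equiv\Delta_iI(X_i\le t)-\Lambda\{\min(t,X_i)\}$ are independent martingales, with predictable variation $d\langle M_i\rangle=I(X_i\ge t)(S/S_-)d\Lambda$ \citep{gill}. Let $M\equiv\sum_iM_i$. For a predictable process $H$ with $|H|\le K$, the bound $EY\le n_1S_-$ and \eqref{eq:ej} yield
\begin{equation}\label{eq:iso}
E\Big\{n_1^{-1/2}\int(\varphi-\bar\varphi)H\,dM\Big\}^2
=\int(\varphi-\bar\varphi)^2\,\frac{E(H^2Y)}{n_1S_-}\,\frac S{S_-}\,dF\le K^2\|\varphi\|^2.
\end{equation}

Let $W^*\equiv\min\{W,2/S_C(\tau)\}$, which is predictable and bounded. Let $A_n$ be the event that $W=W^*$ on $[0,\tau]$, that $\wh F(\max_iX_i)=1$, and that $n_1S(X_i)\ge1$ for every censored $i$. The last requirement fails with probability at most
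\[
n_1\int S\,I(n_1S<1)\,dG\le\pr\{0<S(C)<1/n_1\}\to0.
\]
Together with Appendix~A, this shows that $\pr(A_n)\to1$. On $[0,\max_iX_i]$, the product rule gives
\[
\varphi\,d\wh F+d\{(1-\wh F)\bar\varphi\}=(\varphi-\bar\varphi)\{d\wh F-(1-\wh F_-)\,d\Lambda\}=n_1^{-1}(\varphi-\bar\varphi)W\,dM.
\]
Integrating, with $\bar\varphi(0-)=\int\varphi\,dF$, we obtain the exact identity
\begin{equation}\label{eq:mart}
\xi_n(\varphi)=n_1^{-1/2}\int(\varphi-\bar\varphi)W^*\,dM\qquad\text{on }A_n.
\end{equation}

(a) We have $\eta^\varphi(X_i,\Delta_i)=\int(\varphi-\bar\varphi)S_C^{-1}dM_i$, which has mean zero and finite variance. Take $H=W^*-1/S_C$ in \eqref{eq:iso}. The middle expression tends to zero by \eqref{eq:W} and dominated convergence, and (a) follows from \eqref{eq:mart}.

(b) Only censored observations contribute, so condition on $V_i=(x,\z,0)$. Then $\varphi\equiv k(\cdot,V_i)$ is a fixed function, the $M_j$ with $j\ne i$ are still independent martingales, and $W^*$ is still predictable. As in \eqref{eq:iso}, their contribution to \eqref{eq:mart} has conditional second moment at most $K\|\varphi\|^2$. For the remaining term, $dM_i=-I(t\le x)d\Lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:ej}, its absolute value is at most
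\[
\frac K{\sqrt{n_1}}\int_{[0,x]}|\varphi-\bar\varphi|\,d\Lambda
\le\frac{K\|\varphi\|}{\sqrt{n_1}}\Big(\int_{[0,x]}\frac{dF}{SS_-}\Big)^{1/2}
\le\frac{K\|\varphi\|}{\sqrt{n_1S(x)}},
\]
where we used $dF/(SS_-)=d(1/S)$. On $A_n$ this is at most $K\|\varphi\|$. Averaging over $V_i$ and over $i$ proves (b).

(c) The difference $D_n(k)\equiv\Pn\xi_n(k)-\xi_n(E_pk)$ is linear in $k$. By (b), \eqref{eq:iso} and \eqref{eq:mart},
\[
E\{I(A_n)|D_n(k)|\}\le K\,E_p\|k\|.
\]
Simple $L_2(F)$-valued functions of $v$ are dense for the norm $E_p\|k\|$. It thus suffices to treat $k(t,v)=a(v)\varphi(t)$, where $a$ is the indicator of a subset of $\{\delta=0\}$. In this case
\[
D_n(k)=(\Pn a-E_pa)\,\xi_n(\varphi)=o_p(1)\,O_p(1).\qedhere
\]
\end{proof}

Before the next proof we record a consequence of C3. For $\bt_0+h\in\Theta_0$, Taylor's theorem gives $|f_{\bt_0+h}-f-h\trans\dot f|\le K|h|^2$. Take $h=-\lambda\dot f$ with a small constant $\lambda>0$, which is allowed because $\dot f$ is bounded. Since $f_{\bt_0+h}\ge0$, we get $|\dot f|^2\le Kf$. Hence, with $\dot\psi=\ddot f/f-\psi\psi\trans$,
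\begin{equation}\label{eq:taylor}
\Big|\frac{f_{\bt_0+h}}f-1-h\trans\psi\Big|\le\frac{K|h|^2}f,\qquad|\psi|^2\le\frac Kf,\qquad|\dot\psi|\le\frac Kf.
\end{equation}
In particular, $|\psi|^2$ and $|\dot\psi|$ are integrable by \eqref{eq:free}.

\begin{proof}[Proof of Lemma~\ref{lm:score}]
Since $\bt_0$ is interior and $r_\bt\ge0$, the derivative $\dot r$ vanishes wherever $r$ does. Also $\int\dot r\,dQ=0$. It follows that $E_p\psi=\int\dot f\,d\nu=0$. Thus $\kappa\in L_2(F)$ and $\int\kappa\,dF=0$, so $\psi_{q_\Z}$ is bounded and centered. Lemma~\ref{lm:km}(a) covers $\psi_{p_T}$.

Define
\[
l(t,v)\equiv(1-\delta)I(t>x)\frac{r(t,\z)}{f(v)},\qquad
k(t,v)\equiv(1-\delta)I(t>x)\frac{\dot r(t,\z)}{f(v)}-\psi(v)\,l(t,v).
\]
We have $l\le K/f$ and $\int l\,dF\le1$. Therefore $\|l\|^2\le K/f$ and $\|k\|\le K(1/f+|\psi|^2)$, and both functions are kernels. For censored $v$, $l(\cdot,v)$ is the $F$-density of $T$ given $V=v$. Hence $E_pl=\pr(\Delta=0\mid T=\cdot)$ and $E_p(\psi l)=E_p\{(1-\Delta)\psi\mid T=\cdot\}$. The first term of $k$ has mean $(1-S_C)\int\dot r\,dQ=0$, and likewise $E_p(\Delta\psi\mid T=\cdot)=S_C\int\dot r\,dQ=0$. Consequently
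\begin{equation}\label{eq:means}
E_pl=1-S_C,\qquad E_pk=-\kappa.
\end{equation}

Let $\rho\equiv f/\wh f$ and $\wh k\equiv wk+\dot wl$. For an uncensored observation, $\wh\psi-\psi=-w(x)\dot u(x)$. For a censored one,
\[
\wh\psi-\psi=(\dot{\wh f}-\psi\wh f\,)/\wh f=\rho\int\wh k\,d\wh F.
\]
Since $\int k\,dF=0$, we obtain the exact decomposition
\begin{equation}\label{eq:dec}
\Psi_n-\Pn\psi=-\Pn\{\Delta\,(w\dot u)(X)\}+\int\{(w-1)\Pn(\rho k)+\dot w\,\Pn(\rho l)\}\,dF+n_1^{-1/2}\,\Pn\{\rho\,\xi_n(\wh k)\}.
\end{equation}
We know that $u\to1$ and $\dot u\to0$ uniformly, and that $\max_i|\rho(V_i)-1|=o_p(1)$ by Lemma~\ref{lm:ratio}. Also, $u-1$ and $\dot u$ are averages of $n_2$ bounded centered terms, so $\|u-1\|+\|\dot u\|=O_p(n_2^{-1/2})$ by Fubini's theorem.

Given the target sample, the first term on the right of \eqref{eq:dec} has mean $-\int w\dot uS_C\,dF$ and total variance at most $\|w\dot u\|^2/n_1$. It therefore equals $-\int\dot uS_C\,dF+o_p(n_2^{-1/2})$.

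For the second term, the strong law in $L_2(F)$ and \eqref{eq:means} give $\Pn(\rho k)\povr-\kappa$ and $\Pn(\rho l)\povr1-S_C$ in norm. Since $w-1=-w(u-1)$ and $\dot w=-w^2\dot u$, the Cauchy--Schwarz inequality shows that this term equals
\[
\int\{(u-1)\kappa-\dot u(1-S_C)\}\,dF+o_p(n_2^{-1/2}).
\]
Up to $o_p(n_2^{-1/2})$, the first two terms thus add up to $\int(u\kappa-\dot u)\,dF=\int\psi_{q_\Z}\,d\wh Q$.

For the third term, let $\eps_n\equiv\sup_t(|w-1|+|\dot w|)=o_p(1)$. Given the target sample, $\wh k-k$ is a fixed kernel with $E_p\|\wh k-k\|\le K\eps_n$. Lemma~\ref{lm:km}(b) gives $\Pn|\xi_n(\wh k-k)|=o_p(1)$ and $\Pn|\xi_n(k)|=O_p(1)$. Using parts (c) and (a), we conclude that
\[
\Pn\{\rho\,\xi_n(\wh k)\}=\Pn\xi_n(k)+o_p(1)=-\xi_n(\kappa)+o_p(1)=\sqrt{n_1}\,\Pn\psi_{p_T}+o_p(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:norm}}

The two samples are independent, and $n_0/n_1$ and $n_0/n_2$ converge to the two weights in $\Sigma_\psi$, also when $\pi$ is $0$ or $1$. Lemma~\ref{lm:score} and the central limit theorem give $\sqrt{n_0}\,\Psi_n\dovr N(\mathbf0,\Sigma_\psi)$. It remains to prove that $\wh s\equiv\sqrt{n_0}(\wh\bt-\bt_0)$ differs from $s_n\equiv\sqrt{n_0}\,J^{-1}\Psi_n$ by $o_p(1)$. We use an upper bound for $\ell_n$ that is uniform near $\bt_0$, and a matching lower bound at nonrandom points only.

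For small $h\ne0$, let $y\equiv f_{\bt_0+h}/f$, $\wh y\equiv\wh f_{\bt_0+h}/\wh f$ and
\[
e_h\equiv\frac{\log y-h\trans\psi-\frac12h\trans\dot\psi h}{|h|^2},\qquad
\wh e_h\equiv\frac{\log\wh y-h\trans\wh\psi-\frac12h\trans\dot\psi h}{|h|^2}.
\]
Since $\Pn\dot\psi\povr-J$, we have, uniformly in $h$,
\begin{equation}\label{eq:quad}
\ell_n(\bt_0+h)-\ell_n(\bt_0)=h\trans\Psi_n-\tfrac12h\trans Jh+|h|^2\{\Pn\wh e_h+o_p(1)\}.
\end{equation}
Let $\eps_n\to0$ be nonrandom. As $f(V_1)>0$, Taylor's theorem and \eqref{eq:point} show that $e_h(V_1)$ and $\wh e_h(V_1)$ tend to zero almost surely, uniformly in $0<|h|\le\eps_n$. To use \eqref{eq:dct} we only need domination.

With probability tending to one, $\wh f_\bt$ and its first two derivatives are bounded by $K$ on $\Theta_0$, and $\wh f(V_i)\ge f(V_i)/2$ for all $i$. The argument for \eqref{eq:taylor} then also gives $|\wh y-1-h\trans\wh\psi|\le K|h|^2/f$ and $|\wh\psi|^2\le K/f$ at every $V_i$.

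\paragraph{Upper bound.} The inequality $\log y\le y-1$ gives $e_h\le K/f$ and $\wh e_h\le K/f$. Applying \eqref{eq:dct} to the supremum of the positive parts, we get
\begin{equation}\label{eq:up}
\sup_{0<|h|\le\eps_n}\Pn\wh e_h\le o_p(1).
\end{equation}

\paragraph{Nonrandom points.} Let $h=h_n\to0$ be nonrandom. We have $E_pe_h^+\to0$ by dominated convergence, and $E_pe_h\to0$ by C5, because $\bt_0$ is an interior maximizer of $L$. Hence $E_p|e_h|\to0$ and $\Pn e_h=o_p(1)$.

Next we show that, with probability tending to one, $|\wh e_h-e_h|\le K/f$ at every $V_i$. Fix a small constant $c>0$. If $|h|^2\le cf$, then $y$ and $\wh y$ are within $K|h|/\sqrt f\le1/2$ of $1$. The inequality $|\log y-(y-1)|\le(y-1)^2$ then bounds both $|e_h|$ and $|\wh e_h|$ by $K/f$. If $|h|^2>cf$, we use Lemma~\ref{lm:ratio}, by which $|\log(\wh y/y)|\le1$ at all $V_i$ with probability tending to one. This gives
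\[
|\wh e_h-e_h|\le|h|^{-2}+K|h|^{-1}f^{-1/2}\le K/f.
\]
Now \eqref{eq:dct} yields
\begin{equation}\label{eq:low}
\Pn\wh e_{h_n}=o_p(1).
\end{equation}

\paragraph{Conclusion.} The matrix $J$ is positive definite, since it is nonsingular and $\bt_0$ maximizes $L$. Write $|s|_J^2\equiv s\trans Js$. By Theorem~\ref{th:cons}, we can choose $\eps_n\to0$ with $\pr(|\wh\bt-\bt_0|\le\eps_n)\to1$. For fixed $s\in\mathbb R^d$, insert \eqref{eq:quad}--\eqref{eq:low} into $\ell_n(\wh\bt)\ge\ell_n(\bt_0+s/\sqrt{n_0})$ and complete the square. This gives
\[
|\wh s-s_n|_J^2\le|s-s_n|_J^2+o_p(1)(1+|\wh s|^2).
\]
The choice $s=0$ shows that $\wh s=O_p(1)$. Given $\eps>0$, take a ball that contains $s_n$ with probability at least $1-\eps$ for large $n_0$. Apply the inequality to all points $s$ of a finite $\eps$-net of this ball for $|\cdot|_J$. On the event that $s_n$ lies in the ball, we obtain $|\wh s-s_n|_J^2\le\eps^2+o_p(1)$. Hence $\wh s-s_n=o_p(1)$.\qed

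\section{Comparison with the Original Statement}

\paragraph{The two moment bounds.} Since $\int r(t,\z)dQ(\z)=1$, the envelope in A6 satisfies $\Phi(t)\ge1$ for $F$-almost every $t>\min\ST$. For every $F$ we have $\pr\{S(T)\le y\}\ge y$ on $[0,1]$, so $E_p\{1/S(T)\}=\infty$. Unless $T$ is constant, the point $\min\ST$ makes only a finite contribution to this expectation. Both moment bounds in A6 therefore fail.

\paragraph{Conditions C1, C2 and C4.} Condition A2 states that $q_{T\mid\Z}$ is Lipschitz in $(t,\bt)$ with a constant $c_2(\z)\in L_2(Q)$. Thus $q_T(t;\bt)$ is continuous. Being positive on a compact set, it is bounded away from zero. Since $q_{T\mid\Z}(\cdot,\z;\bt_0)$ is a density, its minimum over $\ST$ is bounded in $\z$. Hence $r_\bt$ is continuous and bounded by $b=K(1+c_2)$, as C2 requires.

Condition A4 provides a function $m_3(x,\z)\le\inf_\Theta f_\bt(x,\z,0)$ with $E_p\{1/m_3(C,\Z)\}<\infty$, which gives C4.

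All of C1 is stated in A1 and A6, except for $S_C(\tau)>0$. To obtain it, note that $m_3(x,\z)\le b(\z)S(x)$. By A4 and the independence of $C$ and $\Z$, we get $\int_{x<\tau}dG/S<\infty$. If $S_C(\tau)=0$, then
\[
1-G(t)\le S(t)\int_{(t,\tau)}\frac{dG}S\le KS(t),
\]
and so $E_p[\{1-G(T)\}^{-2}]=\infty$. But A6 separately requires this expectation to be finite.

\paragraph{The influence functions.} In the notation of ZMV, $S_0=f$ and $S_1-S_2=\dot f$ on $\{\delta=0\}$, so their $\psi$ is ours. Their censoring time has a density, and integration by parts gives
\[
\eta^\varphi(x,\delta)+\int\varphi\,dF=\frac{\delta\varphi(x)}{S_C(x)}+\frac{(1-\delta)\bar\varphi(x)}{S_C(x)}-\int_0^x\frac{\bar\varphi}{S_C^2}\,dG.
\]
The right side is their $\varphi\gamma_0\delta+\gamma_1^\varphi(1-\delta)-\gamma_2^\varphi$. By linearity, their $\psi_{p_T}$ is minus this expression at $\varphi=E_p(\psi l)=\kappa$. As $\int\kappa\,dF=0$, it equals $-\eta^\kappa$.

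For their $\psi_{q_\Z}$ at a point $\z'$, write $r'\equiv r(\cdot,\z')$ and substitute $\dot q_{T\mid\Z}/q_T=\dot r+r\dot q_T/q_T$. Its first term becomes $-\int S_C\dot r'\,dF$. The functions in its other two terms become
\[
\eta_{0q}=-\int_{t>x}r(r'-1)\,dF,\qquad\eta_{1q}-\eta_{2q}=-\int_{t>x}\{\dot r(r'-1)+r\dot r'\}\,dF.
\]
These two terms therefore sum to $-\int\{(r'-1)E_pk+\dot r'E_pl\}\,dF$. By \eqref{eq:means}, the total is $\int(\kappa r'-\dot r')\,dF$, as in \eqref{eq:infl}.

\paragraph{Proof of Example~\ref{ex}.} No observation is censored. The density lies in $[1/2,3/2]$ and is Lipschitz in $(t,z,\theta)$. The subgraphs of the functions in A6 are described by boundedly many polynomial inequalities of bounded degree, so they form a VC class. Condition A4 places no constraint on $m_3$ beyond $\tau$.

Put $a\equiv2t-1$, so that $q_T(t;\theta)=1+c\theta^2a$. For each fixed $z$, $\beta(z/\theta)$ vanishes when $|\theta|$ is small. Hence $\psi=az$ and $\dot\psi=-\psi^2-2ca$, which gives $E_p\psi^2=1/9$ and $E_p\dot\psi=-(1+6c)/9$. For $\pi=0$, the variance formula thus equals $9/(1+6c)^2$.

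On the other hand, the substitution $z=\theta y$ gives
\[
L(\theta)=E_p\log\frac{1+a\theta Z}{1+c\theta^2a}+\frac{|\theta|}2\int_1^2E_p\log\Big\{1+\frac{a|\theta|\beta(y)}{1+a\theta^2y}\Big\}\,dy.
\]
This is a smooth function of $|\theta|$, equal to $-\theta^2/18+O(|\theta|^3)$, so B5 holds. Apart from the two moment bounds, the other conditions of ZMV follow from the bounds above.

Let $n_2$ grow so fast that $\pi=0$ and $\sup_{t,\theta}|u_\theta(t)-1|=o_p(1/n_1)$. Then $\wh\theta$ maximizes $\Pn\log r_\theta$ up to $o_p(1/n_1)$, and it is consistent by Theorem~\ref{th:cons}. The criterion $\log r_\theta$ is uniformly Lipschitz in $\theta$ and differentiable at $0$, and $L''(0)=-1/9$. Under these hypotheses, \citet[Theorem~5.23]{vdv} states that $\sqrt{n_1}\,\wh\theta$ is asymptotically normal with mean zero and variance $E_p\psi^2/\{L''(0)\}^2=9$.\qed

\end{document}
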